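# How much can a sensor gain over the sample mean in a field of noise sources?

Claude

*Autonomous unpublished manuscript*

***Abstract*—A sensor takes $T\ge 2$ readings of an unknown background. Each is corrupted by the sum of $N$ independent sources with known distributions, and by Gaussian measurement noise of standard deviation $\tau>0$. Suppose the sources are i.i.d. in time and bounded by $B\ge\tau$, but otherwise arbitrary. We show that the largest possible gap between the variance of the sample mean and the minimax risk is, up to absolute constants,**
$$B^2\min\Big\{\frac NT,\ 1+\frac{\log (B/\tau)}{\log T}\Big\}.$$
**The minimax risk is thus determined up to an error that does not grow with the number of sources. The upper bound extends to unbounded sources with a Lindeberg term, and to bounded cyclically stationary sources at a cost polynomial in $T$. Applications are given to other loss functions, and to design and resource allocation in sensor networks.**

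***Index Terms*—Background estimation, minimax risk, Pitman estimator, entropy of sums.**

## I. Introduction

A telescope that measures the brightness of the sky also collects radiation from many sources too faint to be resolved. The usual practice is to treat their total as Gaussian and to estimate the background linearly. For Gaussian noise nothing is lost. For any other noise of finite variance, the mean of three or more i.i.d. readings can be improved upon [11]. How large such improvements can be is a question of current interest for millimeter-wave surveys [2].

Madiman, Barron, Kagan and Yu [15] proposed a model for this situation, aiming to understand the fundamental limits of estimation from finite samples. They proved that the minimax risk is a fractionally superadditive function of the set of sources that a sensor sees. Their inequalities compare the risks of different sensors, but leave open how large these risks are. We answer this question, up to an additive error whose worst-case order we determine, for bounded sources that are i.i.d. in time and observed with some Gaussian measurement noise.

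The central limit theorem does not settle the matter, because an estimator can exploit structure in the noise far below the scale of its standard deviation. If the sources are integer-valued, one noiseless reading reveals the background modulo 1. If they are binary with generic amplitudes, a few noiseless readings reveal the states of most sources, however many there are. We show that these two examples indicate the only regimes in which much can be gained. To improve substantially on the sample mean in a field of $N$ comparable sources, a sensor needs either on the order of $N$ readings, or on the order of $(N/T)\log T$ bits of precision in each of its $T$ readings.

The proof requires no smoothness or arithmetic structure of the sources. It rests on two observations. First, if one source changes by the same amount in every reading, the effect is that of a change in the background. Second, a reading of limited precision carries little information about a typical source, so most such changes are hard to detect.

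Section II states the results. Section III proves a general inequality between minimax risks and variances, and deduces the upper bounds on the gap. Section IV constructs fields that attain the main bound. Section V treats design and resource allocation.

## II. Main Results

We use the model of [15], with the measurement noise displayed separately. Logarithms are natural, $[N]=\{1,\dots,N\}$, and $c,C$ denote positive absolute constants that may change from line to line.

1) Source $i\in[N]$ produces a stream $\mathbf X_i=(X_{i,1},\dots,X_{i,T})$, where $T\ge2$. The streams are independent and have known distributions with mean zero and finite covariance. A source may be identically zero.

2) A source is *memoryless* if its stream consists of independent copies of a random variable $X_i$. It has *amplitude at most $B$* if $|X_{i,t}|\le B$ for all $t$.

3) For $\mathbf s\subset[N]$, the $\mathbf s$-sensor observes
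$$\mathbf Y_{\mathbf s}=\theta\mathbf 1+\mathbf W+\sum_{i\in\mathbf s}\mathbf X_i .$$
Here $\theta\in\mathbb R$ is unknown, and $\mathbf W\sim N(0,\tau^2I_T)$ is independent of the sources.

4) The minimax risk of this sensor is $R_T(\mathbf s)=\inf_{\tilde\theta}\sup_\theta\mathbb E(\tilde\theta(\mathbf Y_{\mathbf s})-\theta)^2$.

A bar denotes an average over time. We define the *gain* of the sensor, and its *precision* relative to a level $B$, by
$$G_T(\mathbf s)=\operatorname{var}(\bar Y_{\mathbf s})-R_T(\mathbf s),\qquad b=\max\{0,\log(B/\tau)\}.$$

**Theorem 1:** Suppose the sources are memoryless and $\tau>0$. Then, for every $B>0$ and every $\mathbf s\subset[N]$,
$$0\le G_T(\mathbf s)\le CB^2\Big(1+\frac b{\log T}\Big)+\frac8T\sum_{i\in\mathbf s}\mathbb E\big[X_i^2;\,|X_i|>B\big].$$

In particular, for memoryless sources of amplitude at most $B$,
$$R_T(\mathbf s)=\frac1T\Big(\tau^2+\sum_{i\in\mathbf s}\operatorname{var}X_i\Big)-O\Big(B^2\Big(1+\frac b{\log T}\Big)\Big),\tag{1}$$
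uniformly in the number of sources and in their distributions.

The inequalities of Kagan [10] and their extensions [12], [15] bound $R_T(\mathbf s)$ from below by risks of smaller sensors, which are themselves unknown. The Cramér–Rao inequality gives an explicit bound. Combined with the central limit theorems for Fisher information [8], [4], it shows that $G_T=O(1/T)$ for identically distributed memoryless sources with finite Fisher information and finite fourth moment, with a constant depending on their law. Finite-sample bounds in terms of the Fisher information of Gaussian-smoothed noise are given in [7].

The Cramér–Rao inequality cannot yield (1), however. For integer-valued sources and fixed $\tau$, the fractional part of a reading has positive Fisher information that does not depend on $N$. The resulting lower bound on the risk stays bounded as $N$ grows, whereas by (1) the risk grows like the total variance.

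Our next result shows that the error term in (1) is of the right order in all the parameters.

**Theorem 2:** [Exact order of the gain] Let $N\ge1$, $T\ge2$ and $0<\tau\le B$. Let $G^*$ be the supremum of $G_T([N])$ over all fields of $N$ memoryless sources of amplitude at most $B$. Then
$$c\,B^2\min\Big\{\frac NT,\,1+\frac b{\log T}\Big\}\le G^*\le C\,B^2\min\Big\{\frac NT,\,1+\frac b{\log T}\Big\}.$$

Consider such fields with total variance of order $NB^2$. The sample mean is asymptotically minimax for all of them when $N$ is much larger than $T(1+b/\log T)$. When $N$ is at most this size, there is a field for which a fixed fraction of its risk can be removed.

Independence in time is not essential for a bound free of $N$. Call a source *cyclically stationary* if the law of its stream is invariant under cyclic shifts of time. This is the natural condition for a sensor that scans a circle in an isotropic field, and it allows arbitrarily strong dependence.

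**Theorem 3:** [Dependent readings] If the sources are cyclically stationary with amplitude at most $B$, and $\tau>0$, then
$$G_T(\mathbf s)\le CB^2T^3(b+\log T).$$

We do not claim that the power of $T$ here is optimal. Some assumption on the behavior in time is necessary, as Remark 2 will show.

For bounded memoryless sources, the approximation also holds for losses other than squared error, such as the noncoverage probability of an interval of fixed length.

**Theorem 4:** [Other losses] Suppose the sources are memoryless with amplitude at most $B$, and $\tau>0$. Put $v=\operatorname{var}(\bar Y_{\mathbf s})$ and $\varepsilon=B^2(1+b/\log T)/v$. Let $\ell:\mathbb R\to[0,1]$ be even and nondecreasing on $[0,\infty)$, and let $\mathcal N$ be standard normal. Then
$$\Big|\inf_{\tilde\theta}\sup_\theta\mathbb E\,\ell\Big(\frac{\tilde\theta-\theta}{\sqrt v}\Big)-\mathbb E\,\ell(\mathcal N)\Big|\le C\varepsilon^{1/4}.$$
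The risk of the sample mean satisfies the same estimate.

We next return to the design questions of [15], where the sensors have no separate measurement noise. Three facts are proved there.

- If $\beta\ge0$ is a fractional partition, meaning that $\sum_{\mathbf s\ni i}\beta(\mathbf s)=1$ for each $i$, then $R_T([N])\ge\sum_{\mathbf s}\beta(\mathbf s)R_T(\mathbf s)$.
- The average $A_k$ of $R_T(\mathbf s)/k$ over sets of size $k$ is nondecreasing in $k$.
- There is an *allocation without waste*: a vector $(V_i')$ with $\sum_{i\in\mathbf s}V_i'\ge R_T(\mathbf s)$ for all $\mathbf s$, and with equality for $\mathbf s=[N]$.

Theorem 1 supplies a quantitative counterpart to each.

**Theorem 5:** [Design and allocation] Suppose there is no separate measurement noise, and each source is a memoryless stream of amplitude at most $B$ plus its own independent white Gaussian noise of variance $\tau^2>0$. Put $V_i=\operatorname{var}(\bar X_i)$ and $\Delta=CB^2(1+b/\log T)$, with $C$ as in Theorem 1.

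(i) For every fractional partition, $R_T([N])\le\sum_{\mathbf s}\beta(\mathbf s)\,[R_T(\mathbf s)+\Delta]$.

(ii) For every $k$, $\ 0\le \frac1N\sum_iV_i-A_k\le\Delta/k$.

(iii) Every allocation without waste satisfies $\sum_i|V_i'-V_i|\le2\Delta$.

For identically distributed sources, the limit of the hierarchy can be found without any Gaussian component.

**Theorem 6:** [Limit of the hierarchy] Let $\tau=0$. Suppose the sources are memoryless with a fixed common law of variance $\sigma^2<\infty$, which is either discrete or has a nonzero absolutely continuous component. If $N\to\infty$ and $T/N\to0$, then $TR_T([N])/N\to\sigma^2$.

## III. Relations between minimax risks and variances

It suffices to treat $\mathbf s=[N]$. We write $\mathbf Y$ and $G_T$ for $\mathbf Y_{[N]}$ and $G_T([N])$, and compute expectations at $\theta=0$ unless stated otherwise.

Call a Borel function $g$ on $\mathbb R^T$ *invariant* if $g(\mathbf y+a\mathbf 1)=g(\mathbf y)$ for all $\mathbf y$ and $a$. Let $\mathcal G$ be the $\sigma$-algebra generated by the residuals $Y_t-\bar Y$. By the theorem of Girshick and Savage [6], the Pitman estimator $\bar Y-\mathbb E(\bar Y|\mathcal G)$ is minimax for squared error. Hence
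$$G_T=\operatorname{var}\mathbb E(\bar Y|\mathcal G)=\sup_g\ \operatorname{cov}(g(\mathbf Y),\bar Y)^2,\tag{2}$$
where $g$ ranges over bounded invariant functions with $\operatorname{var}g(\mathbf Y)\le1$.

We need a measure of how visible a shift is. For a random vector $Z$ and a fixed vector $\delta$, let $q,q'$ be densities of $Z$ and $Z-\delta$ with respect to a common dominating measure. Set
$$\kappa(Z,\delta)=\frac12\int\frac{(q-q')^2}{q+q'}\in[0,1],\qquad J(Z,\delta)=\frac{\kappa(Z,\delta)}{1-\kappa(Z,\delta)}\in[0,\infty].$$
The quantity $\kappa$ is Le Cam's divergence. It is even in $\delta$, and equals 1 only when the two laws are mutually singular. Being an $f$-divergence, it is convex in the law of $Z$ and does not increase when an independent vector is added to $Z$. Comparing integrands gives
$$\tfrac12\int(\sqrt q-\sqrt{q'})^2\le\kappa(Z,\delta)\le\int(\sqrt q-\sqrt{q'})^2.\tag{3}$$

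Let $\mathbf s_p$ denote a random set that contains each index independently with probability $p$. For memoryless sources, let $Y_{\mathbf s}$ denote a single reading of the $\mathbf s$-sensor, and let $D_i=X_i-X_i'$, where $X_i'$ is an independent copy of $X_i$. When $\kappa$, $J$ or an entropy involves a random set or a random shift, it is computed with these held fixed and averaged afterwards.

The following inequality underlies Theorems 1 and 6.

**Theorem 7:** For memoryless sources with finite variances, and any $\tau\ge0$,
$$G_T\le\sum_{i=1}^N\mathbb E\Big[D_i^2\,\min\Big\{\frac1T,\ 3J\big(Y_{\mathbf s_{1/2}\setminus i},D_i\big)\Big\}\Big].$$

We first reduce the problem to one source at a time, for arbitrary dependence in time. This step uses the Hoeffding decomposition, as does the variance drop lemma of [14].

**Lemma 1:** Suppose the numbers $\Theta(i,\mathbf s)\ge0$, defined for $i\notin\mathbf s$, satisfy
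$$\operatorname{cov}\big(g(\mathbf X_i+\mathbf Y_{\mathbf s}),\bar X_i\big)^2\le\Theta(i,\mathbf s)\ \mathbb E\operatorname{var}\big(g(\mathbf X_i+\mathbf Y_{\mathbf s})\,\big|\,\mathbf Y_{\mathbf s}\big)\tag{4}$$
for every bounded invariant $g$. Then $G_T\le\sum_i\mathbb E\,\Theta(i,\mathbf s_{1/2}\setminus i)$.

*Proof:* Fix $g$ as in (2), and put
$$w(\mathbf s)=\operatorname{var}\mathbb E[g(\mathbf Y)\,|\,\mathbf W,(\mathbf X_j)_{j\in\mathbf s}].$$
The Hoeffding decomposition, applied conditionally on $\mathbf W$, gives $w(\mathbf s)=\sum_{\mathbf a\subset\mathbf s}w_{\mathbf a}$ with $w_{\mathbf a}\ge0$ and $\sum_{\mathbf a}w_{\mathbf a}\le1$. Therefore
$$\sum_i\mathbb E\big[w(\mathbf s_{1/2}\cup i)-w(\mathbf s_{1/2}\setminus i)\big]=\sum_{\mathbf a}|\mathbf a|\,2^{1-|\mathbf a|}w_{\mathbf a}\le1.\tag{5}$$

Let $i\notin\mathbf s$. Averaging $g(\mathbf Y)$ over the sources outside $\mathbf s\cup i$ produces a bounded invariant function of $\mathbf X_i+\mathbf Y_{\mathbf s}$, with the same covariance with $\bar X_i$. Applying (4) to it,
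$$\operatorname{cov}(g(\mathbf Y),\bar X_i)^2\le\Theta(i,\mathbf s)\,[w(\mathbf s\cup i)-w(\mathbf s)].$$
Take square roots, average over $\mathbf s=\mathbf s_{1/2}\setminus i$, and sum over $i$. The Cauchy–Schwarz inequality and (5) give
$$\Big(\sum_i\operatorname{cov}(g(\mathbf Y),\bar X_i)\Big)^2\le\sum_i\mathbb E\,\Theta(i,\mathbf s_{1/2}\setminus i).$$
Finally, $g(\mathbf Y)=g(\mathbf Y-\bar W\mathbf 1)$ is independent of $\bar W$, because $\mathbf W$ is white Gaussian. So the left side equals $\operatorname{cov}(g(\mathbf Y),\bar Y)^2$, and (2) applies. ∎

*Proof of Theorem 7:* We verify (4). Write $\mathbf X=\mathbf X_i$ and $\mathbf Z=\mathbf Y_{\mathbf s}$. These are independent i.i.d. samples of variables $X$ and $Z$. Let $e_1,\dots,e_T$ be the standard basis, and define
$$g_0(\mathbf z)=\mathbb E\,g(\mathbf z+\mathbf X),\qquad u_t(x,\mathbf z)=\mathbb E\,g\big(\mathbf z+\mathbf X+(x-X_t)e_t\big)-g_0(\mathbf z).$$
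Put $a_t(x)=\mathbb E\,u_t(x,\mathbf Z)$ and $n_t(x)=(\mathbb E\,u_t(x,\mathbf Z)^2)^{1/2}$. For fixed $\mathbf z$, the variables $u_t(X_t,\mathbf z)$ are the first-order Hoeffding components of $g(\mathbf z+\mathbf X)$. Thus
$$\sum_t\mathbb E\,n_t(X)^2\le\mathbb E\operatorname{var}(g(\mathbf X+\mathbf Z)\,|\,\mathbf Z).\tag{6}$$

Fix $x,x'$ and let $\delta=x-x'$. By the definition of $u_t$,
$$u_t(x,\mathbf z)-u_t(x',\mathbf z+\delta e_t)=g_0(\mathbf z+\delta e_t)-g_0(\mathbf z).$$
Sum this identity along the path $\mathbf z^t=\mathbf z+\delta(e_1+\dots+e_t)$. The right side telescopes to $g_0(\mathbf z+\delta\mathbf 1)-g_0(\mathbf z)$, which vanishes because $g_0$ is invariant. Hence, for every $\mathbf z$,
$$\sum_{t=1}^T\big[u_t(x,\mathbf z^{t-1})-u_t(x',\mathbf z^t)\big]=0.\tag{7}$$

We claim that, with $J=J(Z,\delta)$,
$$\Big|\sum_t[a_t(x)-a_t(x')]\Big|\le\sqrt{\min\{1,3TJ\}}\ \sum_t[n_t(x)+n_t(x')].\tag{8}$$
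Since $|a_t|\le n_t$, we may assume $3TJ<1$. We use a change of measure in the manner of Chapman and Robbins [5]. Let $q,q'$ be the densities of $Z$ and $Z-\delta$, and let $\kappa=\kappa(Z,\delta)$. The harmonic mean $2qq'/(q+q')$ has integral $1-\kappa$. Let $\mu$ be this function normalized to a probability density. Direct calculation gives
$$\chi^2(\mu\|q)+\chi^2(\mu\|q')=\frac2{1-\kappa}-2=2J.$$

Now draw the coordinates of $\mathbf z$ independently from $\mu$. For each $t$, the coordinates of $\mathbf z^t$ are independent, and each has $\chi^2$-divergence at most $2J$ from the law of $Z$. So the divergence of the law of $\mathbf z^t$ from that of $\mathbf Z$ is at most
$$(1+2J)^T-1\le e^{2TJ}-1\le3TJ.$$
By Cauchy–Schwarz, the mean of $u_t(x,\mathbf z^{t-1})$ differs from $a_t(x)$ by at most $\sqrt{3TJ}\,n_t(x)$. The corresponding bound holds for $u_t(x',\mathbf z^t)$. Taking expectations in (7) proves (8).

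With $D=X-X'$, we have
$$\operatorname{cov}(g(\mathbf X+\mathbf Z),\bar X)=\frac1{2T}\,\mathbb E\Big[D\sum_t\big(a_t(X)-a_t(X')\big)\Big].$$
By (8), the symmetry between $X$ and $X'$, and Cauchy–Schwarz, the square of this quantity is at most
$$\frac1{T^2}\,\mathbb E\big[D^2\min\{1,3TJ(Z,D)\}\big]\cdot T\sum_t\mathbb E\,n_t(X)^2.$$
In view of (6), this proves (4) with $\Theta=\mathbb E[D^2\min\{1/T,3J(Z,D)\}]$. Lemma 1 completes the proof. ∎

Two further lemmas are needed to evaluate the bound. The first is a finite-difference form of Stam's inequality, proved by the usual projection argument. A discrete inequality of this kind appears in [9].

**Lemma 2:** If $Z_1,\dots,Z_m$ are independent with sum $Z$, and $\delta\ne0$, then
$$\frac1{J(Z,\delta)}\ge\sum_j\frac1{J(Z_j,\delta)},\qquad \min\Big\{\frac1m,J(Z,\delta)\Big\}\le\frac2{m^2}\sum_j\kappa(Z_j,\delta).\tag{9}$$

*Proof:* Let $\epsilon$ be uniform on $\{0,1\}$ and independent of the $Z_j$. By Cauchy–Schwarz, every square-integrable function $F$ of $Z+\epsilon\delta$ satisfies
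$$\operatorname{var}\mathbb E(F|\epsilon)\le\kappa(Z,\delta)\operatorname{var}F.$$
Equality holds for $F=\mathbb E(\epsilon\,|\,Z+\epsilon\delta)$, which we now fix.

Put $a=\operatorname{var}\mathbb E(F|\epsilon)>0$ and $a_j=\operatorname{var}\mathbb E(F|\epsilon,Z_j)$. Since $\mathbb E(F|\epsilon,Z_j)$ is a function of $Z_j+\epsilon\delta$, we have $a\le\kappa(Z_j,\delta)a_j$. The variables $\mathbb E(F|\epsilon,Z_j)-\mathbb E(F|\epsilon)$ are projections of $F$ onto subspaces orthogonal to each other and to the functions of $\epsilon$. Hence $\operatorname{var}F-a\ge\sum_j(a_j-a)$. Dividing by $a$ gives the first inequality.

Let $\bar\kappa$ be the average of the $\kappa(Z_j,\delta)$. The first inequality and convexity give $1/J(Z,\delta)\ge m(1/\bar\kappa-1)$. If $\bar\kappa\le1/2$, this yields $J(Z,\delta)\le2\bar\kappa/m$. Otherwise $1/m\le2\bar\kappa/m$. ∎

The second lemma bounds the total visibility of the sources by an increment of entropy. The principle that small entropy increments force near-invariance under shifts comes from random walks on groups [13]; see [3] for a quantitative form. Differentiating in the sampling rate $p$ is the device behind the area theorem of coding theory [1].

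**Lemma 3:** Let $\xi_1,\dots,\xi_N$ be independent random vectors in $[-B,B]^d$, with independent copies $\xi_i'$. Let $U\sim N(0,\eta^2I_d)$ be independent of them, where $0<\eta\le B$. Put $Z_{\mathbf s}=U+\sum_{i\in\mathbf s}\xi_i$ and
$$\mathcal I(p)=\mathbb E\,h(Z_{\mathbf s_p})-h(U),$$
where $h$ is differential entropy. Then $\mathcal I$ is nondecreasing and concave, and for $0<p\le1$,
$$\sum_i\mathbb E\,\kappa(Z_{\mathbf s_p\setminus i},\,\xi_i-\xi_i')\le2\,\mathcal I'(p),\tag{10}$$
$$\mathcal I(1)-\mathcal I(p)\le d\log\frac{CdB}{\eta\sqrt p}.\tag{11}$$

*Proof:* The function $\mathcal I$ is a polynomial, with derivative
$$\mathcal I'(p)=\sum_i\mathbb E\big[h(Z_{\mathbf s_p\cup i})-h(Z_{\mathbf s_p\setminus i})\big]=\sum_i\mathbb E\,I(\xi_i;\,\xi_i+Z_{\mathbf s_p\setminus i}).$$
These mutual informations are nonnegative. By data processing, they do not increase when the set grows. This proves monotonicity and concavity.

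Fix $i\notin\mathbf s$. Let $f_x$ be the density of $x+Z_{\mathbf s}$, and let $f=\mathbb Ef_{\xi_i}$. With norms in $L^2(\mathbb R^d)$,
$$\mathbb E\,\kappa(Z_{\mathbf s},\xi_i-\xi_i')\overset{(a)}\le\mathbb E\big\|\sqrt{f_{\xi_i}}-\sqrt{f_{\xi_i'}}\big\|^2\overset{(b)}\le2\,\mathbb E\big\|\sqrt{f_{\xi_i}}-\sqrt f\big\|^2\overset{(c)}\le2I(\xi_i;\xi_i+Z_{\mathbf s}).$$
Here (a) is (3), and (b) holds because the mean minimizes expected squared distance. Step (c) is the bound of squared Hellinger distance by relative entropy. Averaging and summing gives (10).

For (11), let $\Sigma_i$ be the covariance matrix of $\xi_i$, and put $\Sigma=\sum_i\Sigma_i$ and $L=dB$. Since the Gaussian maximizes entropy,
$$\mathcal I(1)\le\tfrac12\log\det(I_d+\Sigma/\eta^2).\tag{12}$$

Let $\phi_i$ be the characteristic function of $\xi_i$. If $\|\omega\|_\infty\le1/L$, then $|\omega\cdot(\xi_i-\xi_i')|\le2$. As $\cos x\le1-x^2/3$ on $[-2,2]$, we get $|\phi_i(\omega)|^2\le1-\frac23\omega^{\top}\Sigma_i\omega$. It follows that
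$$\mathbb E\prod_{i\in\mathbf s_p}|\phi_i(\omega)|=\prod_i\big(1-p+p|\phi_i(\omega)|\big)\le e^{-p\,\omega^\top\Sigma\omega/3}.$$

Let $V$ be an independent vector whose coordinates are i.i.d. with density proportional to $(\sin(x/4)/x)^4$. This law has finite variance, and its characteristic function vanishes outside $[-1,1]$. Let $M_{\mathbf s}$ be the supremum of the density of $Z_{\mathbf s}+LV$. By Fourier inversion,
$$\begin{aligned}\mathbb EM_{\mathbf s_p}&\le(2\pi)^{-d}\int_{\|\omega\|_\infty\le1/L}e^{-p\,\omega^\top\Sigma\omega/3}\,d\omega\\&\le(2\pi)^{-d}e^{d/3}\int_{\mathbb R^d}e^{-\omega^\top(p\Sigma+L^2I_d)\omega/3}\,d\omega\le\det(p\Sigma+L^2I_d)^{-1/2}.\end{aligned}$$
We have $h(Z_{\mathbf s}+LV)\ge-\log M_{\mathbf s}$. Also $h(U+LV)\le d\log(CL)$, because $\eta\le L$. Data processing and Jensen's inequality now give
$$\mathcal I(p)\ge\mathbb E\,h(Z_{\mathbf s_p}+LV)-h(U+LV)\ge\tfrac12\log\det(I_d+p\Sigma/L^2)-d\log C.$$
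Subtract this from (12). Every eigenvalue $\lambda$ of $\Sigma$ satisfies $(1+\lambda/\eta^2)/(1+p\lambda/L^2)\le L^2/(p\eta^2)$, which proves (11). ∎

*Proof of Theorem 1:* Let $E_i$ be the event that $|X_i|\le B$ and $|X_i'|\le B$. Since $D_i^2\le4\max\{X_i^2,X_i'^2\}$, Theorem 7 gives
$$G_T\le12B^2\Lambda+\frac8T\sum_i\mathbb E[X_i^2;|X_i|>B],\tag{13}$$
where
$$\Lambda=\sum_i\mathbb E\big[\min\{1/T,\ J(Y_{\mathbf s_{1/2}\setminus i},D_i)\};\,E_i\big].$$

Put $\eta=\min\{\tau,B\}/\sqrt T$ and let $U\sim N(0,\eta^2)$. Fix an integer $1\le m\le T$, and let $p=1/(2m)$. Assign the members of $\mathbf s_{1/2}\setminus i$ independently and uniformly to $m$ groups. Each group is distributed as $\mathbf s_p\setminus i$. The measurement noise is a sum of $m$ independent copies of $U$ and an independent remainder. Give one copy to each group and discard the remainder, which cannot decrease $J$. Applying (9) to each assignment and averaging, we obtain
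$$\Lambda\le\frac2m\sum_i\mathbb E\Big[\kappa\Big(U+\sum_{j\in\mathbf s_p\setminus i}X_j,\ D_i\Big);\,E_i\Big].\tag{14}$$

We next pass to bounded variables. Let $r_i=\mathbb P(|X_i|\le B)$. Let $\xi_i$ have the law of $X_i$ given $|X_i|\le B$, with $\xi_i=0$ if $r_i=0$. Let $\mathbf a$ be an independent random set containing each $i$ independently with probability $r_i$.

In the notation of Lemma 3, the law of $U+\sum_{j\in\mathbf s}X_j$ is a mixture over $\mathbf a$ of the laws of $Z_{\mathbf s\cap\mathbf a}$ plus an independent variable. Its divergence $\kappa$ at any shift $\delta$ is therefore at most $\mathbb E\,\kappa(Z_{\mathbf s\cap\mathbf a},\delta)$. Moreover, $\mathbb P(E_i)=r_i^2\le\mathbb P(i\in\mathbf a)$, and the event $\{i\in\mathbf a\}$ is independent of $\mathbf a\setminus i$.

Let $\mathcal I_{\mathbf a}$ be the function of Lemma 3 for the family $(\xi_i)_{i\in\mathbf a}$, and put $\mathcal K=\mathbb E\,\mathcal I_{\mathbf a}$. Then (14) and (10) give
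$$\Lambda\le\frac2m\,\mathbb E\sum_{i\in\mathbf a}\kappa\big(Z_{(\mathbf s_p\cap\mathbf a)\setminus i},\,\xi_i-\xi_i'\big)\le\frac4m\,\mathcal K'\Big(\frac1{2m}\Big).$$
By concavity, $\mathcal K'\ge m\Lambda/4$ on $[\frac1{2m+2},\frac1{2m}]$. Integrating over these intervals for $m=1,\dots,T-1$,
$$\mathcal K\Big(\frac12\Big)-\mathcal K\Big(\frac1{2T}\Big)\ge\frac\Lambda8\sum_{m=1}^{T-1}\frac1{m+1}\ge\frac{\Lambda\log T}{16}.\tag{15}$$
By monotonicity and (11) with $d=1$, the left side is at most $b+\log T+C$. Hence $\Lambda\le C(1+b/\log T)$, and (13) proves the theorem. ∎

*Remark 1:* Suppose $\tau=0$, the sources are discrete and memoryless with amplitude at most $B$, and a reading has finite Shannon entropy $H$. The proofs of (10) and (15) then apply with $U=0$ and Shannon entropy in place of $h$. They give $G_T\le192\,B^2H/\log T$.

*Proof of Theorem 3:* We again verify (4), with $\mathbf X,\mathbf Z$ and $g_0$ as in the proof of Theorem 7. Let $P$ be the cyclic shift; the laws of $\mathbf X$ and $\mathbf Z$ are invariant under it. Put $u(\mathbf x,\mathbf z)=g(\mathbf x+\mathbf z)-g_0(\mathbf z)$. Let $a(\mathbf x)$ and $n(\mathbf x)$ be the mean and the $L^2$ norm of $u(\mathbf x,\mathbf Z)$, so that $\mathbb E\,n(\mathbf X)^2=\mathbb E\operatorname{var}(g(\mathbf X+\mathbf Z)|\mathbf Z)$.

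Fix $\mathbf x,\mathbf x'$, and let $\kappa=\kappa(\mathbf Z,\mathbf x-\mathbf x')$. Put $\boldsymbol\delta_t=\sum_{k=1}^tP^k(\mathbf x-\mathbf x')$ for $0\le t\le T$. Since $\boldsymbol\delta_T$ is a multiple of $\mathbf 1$, telescoping gives
$$\sum_{t=1}^T\big[u(P^t\mathbf x,\mathbf z+\boldsymbol\delta_{t-1})-u(P^t\mathbf x',\mathbf z+\boldsymbol\delta_t)\big]=0.\tag{16}$$

Let $q_t>0$ be the density of $\mathbf Z-\boldsymbol\delta_t$. Write $\bar q$, $\tilde q$, $q_*$ and $q^*$ for the pointwise arithmetic mean, harmonic mean, minimum and maximum of $q_0,\dots,q_T$. Averaging the inequality $q_t+q_*q^*/q_t\le q_*+q^*$ gives the bound of Shisha and Mond [16]:
$$\bar q-\tilde q\le q_*+q^*-\frac{q_*q^*}{\tilde q}-\tilde q\le(\sqrt{q^*}-\sqrt{q_*})^2.$$
The last expression is at most $T\sum_{t=1}^T(\sqrt{q_t}-\sqrt{q_{t-1}})^2$. By (3) and cyclic stationarity, $\alpha:=1-\int\tilde q$ therefore satisfies $\alpha\le2T^2\kappa$.

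Suppose $T^2\kappa\le1/4$. Then the probability density $\mu=\tilde q/(1-\alpha)$ satisfies
$$\sum_{t=0}^T\chi^2(\mu\|q_t)=\frac{(T+1)\alpha}{1-\alpha}\le6T^3\kappa.$$
Integrating (16) against $\mu$ and using Cauchy–Schwarz as before,
$$\Big|\sum_t[a(P^t\mathbf x)-a(P^t\mathbf x')]\Big|\le\sqrt{6T^3\kappa}\,\Big[\Big(\sum_tn(P^t\mathbf x)^2\Big)^{1/2}+\Big(\sum_tn(P^t\mathbf x')^2\Big)^{1/2}\Big].$$
If $T^2\kappa>1/4$, the same inequality follows directly from $|a|\le n$.

Let $\mathbf X'$ be an independent copy of $\mathbf X$. By cyclic stationarity,
$$\operatorname{cov}(g(\mathbf X+\mathbf Z),\bar X)=\frac1{2T}\,\mathbb E\Big[(\bar X-\bar X')\sum_t\big(a(P^t\mathbf X)-a(P^t\mathbf X')\big)\Big].$$
Since $|\bar X-\bar X'|\le2B$, Cauchy–Schwarz yields (4) with $\Theta=24B^2T^2\,\mathbb E\,\kappa(\mathbf Z,\mathbf X-\mathbf X')$. Now apply Lemma 1, and then Lemma 3 with $d=T$ and $\eta=\min\{\tau,B\}$:
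$$G_T\le48B^2T^2\,\mathcal I'(\tfrac12)\le192B^2T^2\big[\mathcal I(\tfrac12)-\mathcal I(\tfrac14)\big]\le CB^2T^3(b+\log T).\qquad∎$$

*Proof of Theorem 4:* Rescale so that $v=1$. We may assume $\varepsilon\le1$. Let $m=\lfloor\varepsilon^{-1/2}\rfloor$, so that $B^2\le\varepsilon\le1/m$.

Place the sources one at a time into $m$ groups, always choosing a group of least total variance. Split the measurement noise into $m$ independent parts of equal variance, one for each group. Then $\bar Y-\theta=\zeta=\sum_j\zeta_j$, where $\zeta_j$ is the time average of the noise in group $j$. By construction,
$$\operatorname{var}\zeta_j\le\frac1m+B^2\le\frac2m,\qquad\mathbb E\zeta_j^4\le3(\operatorname{var}\zeta_j)^2+B^2\operatorname{var}\zeta_j\le\frac C{m^2}.$$
Each group has precision at most $b+\frac12\log m$. By Theorem 1, the sum $\Gamma$ of the gains of the groups satisfies $\Gamma\le C\varepsilon m(1+\log m)\le C\varepsilon^{1/4}$.

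Let $\mathcal F$ be generated by the residuals of all the groups. Given $\mathcal F$, the $\zeta_j$ are independent. Let $M_2$ be the sum of their conditional variances, and $M_3$ the sum of their conditional absolute central third moments. By (2), $\mathbb EM_2=1-\Gamma$. The terms of $M_2$ are independent, so the fourth moment bound gives $\operatorname{var}M_2\le C/m$. It also gives $\mathbb EM_3\le C/\sqrt m$.

For every interval $K$ symmetric about zero and every real $a$,
$$\mathbb P(\zeta-a\in K\,|\,\mathcal F)\le\mathbb P(\mathcal N\in K)+C\big(M_3+|M_2-1|\big).$$
When $M_2\ge1/2$, this follows from the Berry–Esseen theorem, since the Gaussian probability of an interval is largest when it is centered at the mean. When $M_2<1/2$ it is trivial. The sublevel sets of $\ell$ are symmetric intervals, so integrating over the levels gives
$$\inf_a\mathbb E[\ell(\zeta-a)\,|\,\mathcal F]\ge\mathbb E\,\ell(\mathcal N)-C\big(M_3+|M_2-1|\big).\tag{17}$$
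The expectation of the last term is at most $C\varepsilon^{1/4}$.

Give $\theta$ the uniform prior on $[-A,A]$. Any estimator is a function of $\theta+\zeta$ and the group residuals. Its error thus has the form $\zeta-a$, where $a$ is a function of the same variables. The joint law of $\theta+\zeta$ and the noise is within total variation $\mathbb E|\zeta|/(2A)$ of a law under which the first is independent of the second, with the law of the noise unchanged. Under that law (17) bounds the expected loss from below. Letting $A\to\infty$, the minimax risk is at least $\mathbb E\,\ell(\mathcal N)-C\varepsilon^{1/4}$.

Finally, the Berry–Esseen theorem applied to $\sum_j\zeta_j$ without conditioning shows that the risk of $\bar Y$ is within $C/\sqrt m\le C\varepsilon^{1/4}$ of $\mathbb E\,\ell(\mathcal N)$. ∎

## IV. Fields that attain the bound

Kagan's inequality [10] states that the minimax risk for a sum of two independent memoryless noises is at least the sum of their minimax risks. Gaussian noise has zero gain, so two facts follow. First, $G_T\le NB^2/T$ for memoryless sources of amplitude at most $B$. Together with Theorem 1, this gives the upper bound in Theorem 2. Second, decreasing $\tau$ cannot decrease $G_T$.

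For the lower bound we may take $B=1$. We begin with fields on a single lattice.

**Lemma 4:** There is an absolute constant $c_0\in(0,1)$ with the following property. For $1\le n\le T$, there is a field of at most $n$ memoryless sources of amplitude at most 1, each supported on a translate of $\mathbb Z$, such that $G_T\ge c_0n/T$ for all $0\le\tau\le1$.

*Proof:* It suffices to take $\tau=1$. Consider first $k$ sources, each uniform on $\{-1,1\}$, so that $v=\operatorname{var}\bar Y=(k+1)/T$. Let
$$g(\mathbf y)=\frac1T\sum_t\sin2\pi(\bar y-y_t).$$
This function is invariant. Since the sources are integer-valued, at $\theta=0$ we have
$$g(\mathbf Y)=\operatorname{Im}\big(e^{2\pi\mathrm i\bar Y}M\big),\qquad M=\frac1T\sum_te^{-2\pi\mathrm iW_t}.$$
Here $\mathbb EM=\rho:=e^{-2\pi^2}$ and $\mathbb E|M-\rho|^2\le1/T$. Use the estimator $\bar Y-g(\mathbf Y)/(2\pi\rho)$, whose risk does not depend on $\theta$. From $|\sin x-x|\le x^2/2$ and $\mathbb E\bar Y^4\le3v^2$, we get
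$$\sqrt{R_T}\le\frac1{2\pi\rho\sqrt T}+\pi\sqrt3\,v.$$
There is an absolute integer $K$ such that the right side is at most $\sqrt v/2$ whenever $K\le k\le T/K$. In that range $G_T\ge3k/(4T)$. If $n\ge K^2$, the choice $k=\lfloor n/K\rfloor$ proves the lemma.

If $n<K^2$, use a single centered Bernoulli$(1/4)$ source, and let $g$ be the unbiased sample variance. Then $\operatorname{cov}(g,\bar Y)=\mathbb EY_1^3/T=3/(32T)$ and $\operatorname{var}g\le C/T$. As $g$ is $\mathcal G$-measurable, (2) gives $G_T\ge c/T\ge cn/(K^2T)$. ∎

*Proof of Theorem 2:* Let $n=\min\{N,T\}$. We superpose $d$ copies of the field in Lemma 4, with slightly different amplitudes that allow the sensor to tell them apart.

Let $\mathbf S^1,\dots,\mathbf S^d$ be independent copies of the total stream of that field, without measurement noise. Put $Q=8T+1$ and $a_j=(1+Q^{-j})/2$. Multiply the sources of copy $j$ by $a_j\in[1/2,1]$, so that $\mathbf Y=\mathbf W+\sum_ja_j\mathbf S^j$ at $\theta=0$. This field has at most $dn$ sources, and $v=\operatorname{var}\bar Y\le2d$.

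The differences $S^j_t-S^j_1$ are integers in $[-2T,2T]$. Let $f$ be the function, bounded by $T$, that gives the conditional mean of $\bar S^j$ from these differences. Extend it by zero to all other integer vectors, and let $F$ be the sum over $j$ of $a_j$ times its value for copy $j$. By Lemma 4 with $\tau=0$,
$$\mathbb E(\bar Y-F)^2=v-\Gamma,\qquad\text{where }\ \Gamma=\operatorname{var}F\ge\frac{c_0dn}{4T}.$$

The sensor can compute $F$ with high probability. Indeed, let $(l_1,\dots,l_d)$ be a nonzero integer vector with $|l_j|\le4T$, and put $l_0=\sum_{j\ge1}l_j$. Considering the first nonzero term,
$$\Big|\sum_{j=1}^da_jl_j\Big|=\frac12\Big|\sum_{j=0}^dl_jQ^{-j}\Big|\ge\frac{Q^{-d}}2\Big(1-\frac{4T}{Q-1}\Big)=\frac{Q^{-d}}4.$$
Round each $Y_t-Y_1$ to the nearest point $\sum_ja_jk_j$ with integers $|k_j|\le2T$. This recovers all the differences $S^j_t-S^j_1$, provided $|W_t-W_1|<Q^{-d}/8$ for all $t$. By Chebyshev's inequality, that condition fails with probability at most $128\,T\tau^2Q^{2d}$.

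Let $g(\mathbf Y)$ be $F$ evaluated at the recovered differences. Then $g$ is invariant, and
$$\epsilon^2:=\mathbb E(g(\mathbf Y)-F)^2\le512\,d^2T^3\tau^2Q^{2d}.$$
There is an absolute constant $A$ such that $\tau\le T^{-Ad}$ implies $\epsilon\le c_0/(32T)$, for all $T\ge2$ and $d\ge1$. The estimator $\bar Y-g(\mathbf Y)$ then has risk at most
$$(\sqrt{v-\Gamma}+\epsilon)^2\le v-\Gamma+4d\epsilon\le v-\Gamma/2.$$
Thus $G_T\ge c_0dn/(8T)$ whenever $b\ge Ad\log T$.

It remains to choose $d$. If $b<A\log T$, Lemma 4 alone gives $G^*\ge c_0\min\{N/T,1\}$, which suffices. Otherwise take
$$d=\min\big\{\lfloor N/n\rfloor,\ \lfloor b/(A\log T)\rfloor\big\}\ge1.$$
If $d=\lfloor N/n\rfloor$, then $dn/T\ge N/(2T)$. If not, then $N\ge2n$, so $n=T$ and $dn/T=d\ge(1+b/\log T)/(1+2A)$. In both cases the lower bound follows. ∎

*Remark 2:* A bound of the kind in Theorem 3 cannot hold for arbitrary bounded streams. Let $T=2$, let all $X_{i,t}$ be independent and symmetric, and take
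$$X_{i,1}=\pm1,\qquad X_{i,2}=\pm\Big(1-\frac1{2N+1}\Big).$$
If $K_1,K_2$ are the sums of the signs, then $Y_1-Y_2=K_1-K_2+K_2/(2N+1)+W_1-W_2$. Distinct pairs $(K_1,K_2)$ give noiseless values at least $1/(2N+1)$ apart. For $\tau=N^{-3}$, rounding recovers $K_1$ except with probability $O(N^{-4})$. Hence $R_2([N])\to0$ and $G_2\sim N/2$, although $b=3\log N$. The two readings may also be viewed as coming from two different sensors, so the same obstacle arises in data fusion.

## V. Design and Resource Allocation Issues

*Proof of Theorem 5:* For nonempty $\mathbf s$, the Gaussian parts of the sources add up to a measurement noise of variance $|\mathbf s|\tau^2\ge\tau^2$. Theorem 1 therefore gives
$$\sum_{i\in\mathbf s}V_i-\Delta\le R_T(\mathbf s)\le\sum_{i\in\mathbf s}V_i\qquad\text{for all }\mathbf s\subset[N].\tag{18}$$
Part (i) follows because $\sum_iV_i=\sum_{\mathbf s}\beta(\mathbf s)\sum_{i\in\mathbf s}V_i$. Part (ii) follows by averaging (18) over sets of size $k$.

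For (iii), let $\mathbf s=\{i:V_i'<V_i\}$. Since $\sum_{i\in\mathbf s}V_i'\ge R_T(\mathbf s)$, (18) gives $\sum_{i\in\mathbf s}(V_i-V_i')\le\Delta$. Since $\sum_iV_i'=R_T([N])\le\sum_iV_i$, the sum of $V_i'-V_i$ over the remaining indices is also at most $\Delta$. ∎

Thus, in the setting of Theorem 5, the exponentially large linear program of [15] has an explicit approximate solution. Giving each source the variance of its own time average is feasible for every sensor, and wastes at most $\Delta$ on any of them.

*Proof of Theorem 6:* Let $S_k$ be a sum of $k$ independent variables with the common law, and let $D$ be a difference of two such variables. Let $M$ be an independent Binomial$(N-1,1/2)$ variable. Theorem 7 reads
$$0\le\sigma^2-\frac{TR_T([N])}N\le\mathbb E\big[D^2\min\{1,3TJ(S_M,D)\}\big].\tag{19}$$

For almost every value $\delta$ of $D$, there is a $k$ such that $S_k$ and $S_k+\delta$ are not mutually singular. In the discrete case $k=1$ works, since the two laws share an atom. If there is an absolutely continuous component, the law of $S_2$ dominates a positive multiple of Lebesgue measure on some interval. For large even $k$, the law of $S_k$ then has a component with positive density on an interval longer than $|\delta|$.

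For such $k$ we have $J(S_k,\delta)<\infty$, and Lemma 2 gives $J(S_M,\delta)\le J(S_k,\delta)/\lfloor M/k\rfloor$ when $M\ge k$. Since $T/N\to0$, it follows that $TJ(S_M,\delta)\to0$ in probability. The right side of (19) tends to zero by dominated convergence. ∎
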